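Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# Learning minimax procedures with fewer interrogations: Sharp rates for smooth statistical models

A minimax procedure can be learned by repeatedly searching for a distribution at which the current procedure performs poorly. Each such interrogation is a global optimization problem. For convex risks, Luedtke, Carone, Simon, and Sofrygin proved that $K$ interrogations bring the maximal risk within order $K^{-1/2}$ of the minimax risk. We give an algorithm that, under their conditions, replaces the gradient norm in their bound by a width of the model that is nonincreasing in $K$. In a $d$-parameter model with Hölder smoothness $s$, the error is of order $K^{-1/2-s/d}$. It improves to $K^{-1-2s/d}$ for curved losses such as squared error. Matching lower bounds show that both rates are optimal up to constants, even among randomized algorithms. In analytic models, the error falls faster than every power of $K$. The procedures need not be smooth, and the algorithm need not know the parameterization.

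## INTRODUCTION

### Motivation and background

Luedtke *et al.* (*1*) proposed to learn statistical procedures by playing Wald's game against Nature (*2*). Their nested minimax algorithm interrogates the current procedure to find an unfavorable distribution and then takes a stochastic gradient step at that distribution. Their main theorem concerns convex risks on a Hilbert space of procedures. It bounds the best expected excess maximal risk after $K$ steps by

$$\frac{\rho^2+\sum_{k=1}^K\zeta_k(M\zeta_k+2\epsilon_k)}{2\sum_{k=1}^K\zeta_k}\tag{1}$$

Here, $\rho$ is the initial distance to a minimax procedure, $M$ bounds the second moment of the gradient estimates, $\zeta_k$ is the step size, and $\epsilon_k$ is the expected interrogation error. With exact interrogations and the best step sizes, Eq. 1 equals $\rho\sqrt{M/K}$.

Interrogation is the expensive step, because it maximizes a nonconcave function over the whole model. Yet the rate in Eq. 1 is the same for a one-parameter Gaussian model as for an arbitrary collection of distributions. We determine how many interrogations are needed when the model is smooth.

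### Existing work on rates of convergence

The classical iterations for least favorable priors were given without rates (*3*, *4*). Later guarantees are of order $K^{-1/2}$, up to logarithms. They cover Lipschitz parametric models (*5*), games in which one player has finitely many strategies (*6*), and the bounded normal mean (*7*). For semi-infinite programs with a strongly convex objective and linear constraints, cutting planes attain order $K^{-1}$ (*8*).

The exponent $1/2$ is optimal for general nonsmooth convex optimization (*9*). Recent work improves on it when the feasible set or the set of subgradients is small (*10*–*12*). The closest result is that of Bullins *et al.* (*10*), who bound the error through the sequential fat-shattering dimension of the linear functionals generated by the subgradients. That approach can exploit a smooth model when the risk is linear in the procedure. For a nonlinear loss, however, the gradients at a single distribution can already fill a noncompact set. Exponents of the form $1/2+s/d$ also arise for optimization over Sobolev balls (*10*) and for orthogonal greedy approximation (*13*). We are not aware of an earlier sharp rate for nonlinear risks and unrestricted procedures.

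### Contributions and organization

We prove a general replacement for Eq. 1, derive the rates announced above, and show that the two polynomial rates are optimal. The gain is in the number of interrogations. Between interrogations, our algorithm solves convex programs involving only the distributions already found. This takes polynomially many stochastic gradients, whereas the algorithm in (*1*) takes one.

Several ingredients come from earlier work. Adding and dropping cuts while tracking a potential follows Vaidya (*14*) and Atkinson and Vaidya (*15*). The slack variables that absorb errors follow Freund and Schapire (*16*). Our complexity measure is a multiscale version of the eluder dimension of Russo and Van Roy (*17*), and Lemmas 3 and 4 adapt their arguments. The ordinary eluder dimension of smooth classes was bounded in (*18*, *19*). We need a multiscale bound without logarithmic loss and prove one in Lemma 5.

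After fixing notation, we state the results and discuss their limitations. Materials and Methods gives the pseudocode and all proofs.

### Procedures, risks, and interrogations

Let $\mathcal P$ be a model and $\mathcal C$ a convex set of procedures in a normed space. The risk is $\mathcal R(S,P)$, and the maximal risk $\mathcal R^\star(S)=\sup_{P}\mathcal R(S,P)$ is assumed finite. Interrogating $S_k$ returns some $P_k\in\mathcal P$. We write

$$\epsilon_k=\mathcal R^\star(S_k)-\mathcal R(S_k,P_k),\qquad \bar\epsilon=\max_{k\le K}\epsilon_k,\qquad \varepsilon_K=\min_{k\le K}\mathcal R^\star(S_k)-\inf_{S\in\mathcal C}\mathcal R^\star(S)$$

From here on, these are realized quantities rather than expectations. The midpoint gap of a convex function $F$ is

$$\Gamma_F(S,S')=F(S)+F(S')-2F\big(\tfrac{S+S'}2\big)\ge0$$

We write $\Gamma_P$ when $F=\mathcal R(\cdot,P)$. Two conditions are in force throughout.

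B1) For each $P$, the function $\mathcal R(\cdot,P)$ is convex and $\sqrt M$-Lipschitz on $\mathcal C$.

B2) A convex function $\omega:\mathcal C\to[0,\rho^2]$ satisfying $\Gamma_\omega(S,S')\ge\frac12\|S-S'\|^2$ is given.

Both follow from conditions A1 to A5 of (*1*). Take $\mathcal C$ to be a ball of radius $\rho$ that is centered at the initial procedure $S_0$ and contains a minimax procedure, and take $\omega(S)=\|S-S_0\|^2$. Jensen's inequality bounds the gradient norms by $\sqrt M$. In general, B2 implies that $\mathcal C$ has diameter at most $2\rho$.

## RESULTS

### Measuring the complexity of a model

What matters is how a change of procedure moves the risk surface. The normalized changes form a class of functions on $\mathcal P$:

$$\mathcal F=\big\{t\,[\mathcal R(S,\cdot)-\mathcal R(S',\cdot)]:\ S,S'\in\mathcal C,\ t\ge0,\ t\|S-S'\|\le1\big\}$$

Call a sequence of triples $(P_i,f_i,\lambda_i)$ with $\lambda_i>0$ *eluding* if, for every $i$,

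$$|f_i(P_i)|>\lambda_i\qquad\text{and}\qquad\sum_{j<i}f_i(P_j)^2/\lambda_j^2\le1\tag{2}$$

Thus, each $f_i$ changes the risk at $P_i$ while having a limited effect at the earlier distributions. Subsequences of eluding sequences are eluding. Let $D(\lambda)$ be the supremum of the lengths of eluding sequences with all $f_i\in\mathcal F$ and all $\lambda_i\ge\lambda$.

### Constructing a procedure from penalized cuts

Fix a number of rounds $K$ and a target accuracy $\eta$. After interrogation $j$, we would like future procedures to improve on $S_j$ at $P_j$ by at least $\eta$. Equivalently, we would like the concave function

$$m_j(S)=\frac{\mathcal R(S_j,P_j)-\mathcal R(S,P_j)}{\eta}-1$$

to be nonnegative. Each such cut receives a scale $b_j\in\{0,1,2,4,\dots\}$. For $y\ge0$, set $\phi_0(y)=0$ and $\phi_b(y)=b/(b+y)$ when $b\ge1$. For $y<0$, set $\phi_b(y)=+\infty$ for every $b$. Define

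$$\Lambda_b(m)=\min_{z\in\mathbb R}\{4z^2+\phi_b(m+z)\},\qquad F(S)=\kappa\,\omega(S)+\sum_j\Lambda_{b_j}(m_j(S)),\qquad\kappa=\frac K{16\rho^2}\tag{3}$$

Each $\Lambda_b$ is convex and nonincreasing, so $F$ is convex. A cut is *active* if its scale is positive.

Algorithm 1, given in Materials and Methods, interrogates a near-minimizer of $F$. It adds the new cut at the smallest scale that raises $\inf F$ by a fixed amount. It then resets to zero the scale of any active cut that contributes little. The algorithm never uses $\mathcal F$ or $D$.

### Theoretical guarantees

**Theorem 1 (Convergence at the width of the model).** There is an absolute constant $C_1$ such that the following holds under B1 and B2. If $\lambda>0$ and $K\ge C_1D(\lambda)$, then Algorithm 1 with $\eta=32\rho\lambda/\sqrt K$ satisfies

$$\varepsilon_K\le\frac{32\rho\lambda}{\sqrt K}+\bar\epsilon\tag{4}$$

The same bound holds for the excess maximal risk of the iterate that minimizes $\mathcal R(S_k,P_k)$. The term $\bar\epsilon$ can be dropped from Eq. 4 if $K^{-1}\sum_k\epsilon_k^2<\eta^2/64$.

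Since $D(\sqrt M)=0$, the choice $\lambda=\sqrt M$ is always allowed and recovers the best rate in Eq. 1. Regularity of the model permits much smaller choices.

For $s>0$, let $\ell=\lceil s\rceil-1$. For a function on $[0,1]^d$, let $\|f\|_s$ be the maximum of the sup norms of its derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of its derivatives of order $\ell$. For a function on a subset of the cube, use the least norm of an extension. The next two conditions concern a model $\{P_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[0,1]^d$.

B3) For all $S,S'\in\mathcal C$, $\ \|\mathcal R(S,\cdot)-\mathcal R(S',\cdot)\|_s\le L\|S-S'\|$.

B4) For all $S,S'\in\mathcal C$ and $P\in\mathcal P$, $\ \|\mathcal R(S,\cdot)-\mathcal R(S',\cdot)\|_s^2\le L^2\,\Gamma_P(S,S')$.

**Corollary 1 (Rates in regular models).** For suitable $\eta$, Algorithm 1 has the following guarantees.

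(i) If $\mathcal P$ is totally bounded under $\sup_{f\in\mathcal F}|f(P)-f(P')|$, then $\varepsilon_K\le o(K^{-1/2})+\bar\epsilon$.

(ii) Under B3, $\varepsilon_K\le C_{s,d}\,\rho L\,K^{-1/2-s/d}+\bar\epsilon$.

(iii) Suppose that the functions in $\mathcal F$ have uniformly bounded holomorphic extensions to the $\tau$-neighborhood of $\Theta$ in $\mathbb C^d$, for some $\tau>0$. Then $\varepsilon_K\le C\exp\{-cK^{1/(d+1)}\}+\bar\epsilon$, where $C,c>0$ do not depend on $K$.

Curvature of the risk doubles the exponent in (ii).

**Theorem 2 (Rate for curved risks).** Under B1, B2, and B4, Algorithm 1 with $\eta=C_{s,d}L^2K^{-1-2s/d}$ satisfies

$$\varepsilon_K\le C_{s,d}\,L^2K^{-1-2s/d}+\bar\epsilon$$

Both polynomial rates can be attained without knowing $s$, $d$, $L$, or which condition holds, as explained after the pseudocode.

For the lower bounds, a *query* is either an interrogation or an inspection of a parameter value chosen by the algorithm. In both cases, the algorithm receives $\theta$, the whole distribution $P_\theta$, and the loss function at $\theta$. Computation is unlimited.

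**Theorem 3 (Optimality of both rates).** Fix $s$ and $d$. There are $c,L>0$ such that, for every $K$, there are two finite families of decision problems, with exact interrogations, that have the following properties.

(i) All the problems satisfy B1 to B3 with $\rho=1$ and $M=36$. Those in the second family have squared-error loss and also satisfy B4.

(ii) Consider any randomized algorithm that knows the family and makes at most $K$ queries. On some member of the family, with probability at least $1/4$, its output has excess maximal risk at least $cK^{-1/2-s/d}$ for the first family and $cK^{-1-2s/d}$ for the second.

### Verifying the conditions

Let $\Theta=[0,1]^d$ and $\mathcal R(S,P_\theta)=\int\mathscr L(S(x),\theta)\,p_\theta(x)\,d\mu(x)$. Put $e(x)=\|\theta\mapsto p_\theta(x)\|_s$.

**Result 1.** Let $\mathcal C$ contain all measurable procedures with values in a bounded convex subset of a separable Hilbert space. Suppose that $\mathscr L$ is convex in the action and that $\|\mathscr L(a,\cdot)-\mathscr L(a',\cdot)\|_s\le C\|a-a'\|$.

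(i) If $\int e\,d\mu<\infty$, then B1 to B3 hold in $L^2(\nu)$ for a finite measure $\nu$.

(ii) If the loss is squared error, $p_\theta>0$, and $\sup_\theta\int e^2/p_\theta\,d\mu<\infty$, then B4 holds as well.

(iii) Corollary 1(iii) applies to squared-error estimation of a finite-dimensional target in an exponential family, provided that the target and the natural parameter are analytic near $\Theta$ and the latter stays in the interior of the natural parameter space.

For example, the bounded normal mean requires only $O(\log^2(1/\varepsilon))$ exact interrogations for accuracy $\varepsilon$. For the two-parameter Gaussian model in (*1*), the error is $O(\exp\{-cK^{1/3}\})$.

Randomizing the procedure removes the need for a convex loss.

**Corollary 2 (Nonconvex losses).** Suppose that the actions form a bounded subset of a Euclidean space and that $\mathscr L$ is Lipschitz in the action, uniformly in $\theta$. Suppose also that $\sup_a\|\mathscr L(a,\cdot)\|_s<\infty$ and $\int e\,d\mu<\infty$. For $K\ge2$, Algorithm 1 yields a randomized procedure whose maximal risk is within $CK^{-1/2-s/d}\sqrt{\log K}+\bar\epsilon$ of the infimum over all randomized procedures.

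Last, the stochastic gradients assumed in (*1*) suffice to run the algorithm. Put $A=1+\rho\sqrt M/\eta$.

**Result 2.** Let $\mathcal C$ be a closed convex subset of a Hilbert space onto which one can project, and let $\omega(S)=\|S-S_0\|^2$. Suppose that each risk has a Gâteaux gradient $g(S,P)$ and that independent unbiased estimates with $E\|\hat g(S,P)\|^2\le M$ can be drawn. Then, with probability at least $1-\alpha$, all the minimizations in Algorithm 1 can be performed to the required accuracy using a number of draws and projections polynomial in $K$, $A$, and $1/\alpha$. All draws are made at $P_1,\dots,P_K$.

## DISCUSSION

Smoothness of the model changes the exponent in the convergence guarantee of (*1*), even though the procedures range over an infinite-dimensional set. The optimal error is the product of the subgradient rate $K^{-1/2}$ and the approximation rate $K^{-s/d}$. Under curvature, it is the square of that product.

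There are three limitations. First, our constants are large, and we do not reduce the total number of gradient draws. The method is aimed at problems in which interrogation dominates the cost. Second, interrogation errors enter through their maximum or root mean square, rather than through the weighted mean in Eq. 1. Third, Theorem 3 concerns algorithms that learn about the problem through queries, so it does not exclude shortcuts in a particular model known in closed form. We do not claim that the exponent for analytic models is optimal.

## MATERIALS AND METHODS

### Pseudocode for the penalized cutting algorithm

Write $v=\inf_{\mathcal C}F$ for the current objective in Eq. 3. Each such infimum need only be computed to within $1/32$.

**Algorithm 1.**

1. **initialize** $F=\kappa\omega$.
2. **for** $k=1$ to $K$ **do**
   - (a) Choose $S_k\in\mathcal C$ with $F(S_k)\le v+1$, and interrogate it to obtain $P_k$.
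   - (b) Try $b=0,1,2,4,\dots$ in order. Let $b_k$ be the first value for which adding $\Lambda_b(m_k(\cdot))$ to $F$ raises the computed infimum by at least $9/16$. Add this term to $F$.
   - (c) **while** resetting some positive $b_j$ to zero lowers the computed infimum by at most $3/16$, reset one such $b_j$.
3. **return** $S_1,\dots,S_K$ and the set $J$ of active indices.

Computed differences are accurate to within $1/16$. Hence, an accepted scale raises $v$ by at least $1/2$, and a rejected scale would raise it by less than $5/8$. A reset lowers $v$ by at most $1/4$. At the end of a round, resetting any active cut would lower $v$ by more than $1/8$.

Step (b) terminates. Indeed, $|m_k|\le2A-1$ on $\mathcal C$. Considering $|z|\ge1/2$ and $|z|<1/2$ separately gives $\Lambda_b(m_k)\ge b/(b+2A)$, which exceeds $5/8$ once $b\ge4A$.

Call a run *successful* if $|J|\le K/6$. Success is observable, and Lemma 1 shows that it certifies accuracy $\eta+\bar\epsilon$. To avoid tuning, start from $K=\eta=1$ and rerun the algorithm, halving $\eta$ after each success and doubling $K$ after each failure. The proofs below show that success is guaranteed when $K\ge N(\eta)=C\eta^{-p}$, where $C\ge1$, $p=2d/(d+2s)$ under B3, and $p=d/(d+2s)$ under B4. Therefore, $K\le2N(\eta)$ at all times, and the runs at a given $\eta$ use at most $4N(\eta)$ interrogations. Summing over dyadic values, accuracy $\eta+\bar\epsilon$ is certified after $O(\eta^{-p})$ interrogations in total.

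### Technical results for the general guarantee

Lemma 1 shows that a run with few active cuts has found a good procedure. Lemmas 2 and 3 show that the active cuts form a bounded number of eluding sequences. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

**Lemma 1.** After a successful run, the iterate minimizing $\mathcal R(S_k,P_k)$ has excess maximal risk at most $\eta+\bar\epsilon$. If also $K^{-1}\sum_k\epsilon_k^2<\eta^2/64$, then $\varepsilon_K\le\eta$.

*Proof.* Initially, $v\ge0$. There are $K$ additions and at most $K-|J|$ resets, so the final value satisfies $v\ge K/2-(K-|J|)/4$. Taking $z=m_-$ in Eq. 3 gives $\Lambda_b(m)\le4m_-^2+\mathbb 1\{b>0\}$. Hence, for every $S\in\mathcal C$,

$$\frac{K+|J|}4\le F(S)\le\frac K{16}+4\sum_{k=1}^K[m_k(S)]_-^2+|J|$$

Since $|J|\le K/6$, it follows that

$$\frac1K\sum_{k=1}^K[m_k(S)]_-^2\ge\frac1{64}\tag{5}$$

In particular, some $m_k(S)$ is negative, so $\min_k\mathcal R(S_k,P_k)\le\mathcal R^\star(S)+\eta$. Taking the infimum over $S$ proves the first claim.

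If $\varepsilon_K>\eta$, choose $S$ with $\mathcal R^\star(S)\le\min_k\mathcal R^\star(S_k)-\eta$. Then $m_k(S)\ge-\epsilon_k/\eta$ for every $k$, and Eq. 5 gives $K^{-1}\sum_k\epsilon_k^2\ge\eta^2/64$. ∎

**Lemma 2.** There is an absolute constant $C_0$ such that, for every $k\in J$, there is an $S_k'\in\mathcal C$ for which $\Delta_k=\mathcal R(S_k,\cdot)-\mathcal R(S_k',\cdot)$ satisfies

$$\Delta_k(P_k)>\frac{\eta b_k}4,\qquad\kappa\|S_k-S_k'\|^2\le4\tag{6}$$

$$\sum_{j\in J,\ j<k}\left\{\frac{\Delta_k(P_j)^2}{(\eta b_j)^2}+\frac{\Gamma_{P_j}(S_k,S_k')}{\eta b_j}\right\}\le C_0\tag{7}$$

*Proof.* Consider the state at the start of round $k$. Scales change only by being reset to zero. Thus, each $j\in J$ with $j<k$ is active at this time and already has its final scale. For $u=(S,z)\in\mathcal C\times\mathbb R^{k-1}$, put

$$y_j(u)=m_j(S)+z_j,\qquad G(u)=\kappa\omega(S)+\sum_{j<k}\{4z_j^2+\phi_{b_j}(y_j(u))\}$$

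Each $y_j$ is concave, each summand of $G$ is convex, and $\inf G=v$. The set $W=\{G\le v+1\}$ is convex.

*Step 1: $0\le y_j\le270b_j$ on $W$ for every active $j$.* Nonnegativity holds because $G$ is finite on $W$. Let $G_j\le G$ be the function obtained by resetting $b_j$. There is a $u_0$ with $G_j(u_0)<v-1/8$, and necessarily $y_j(u_0)\ge0$. For $u\in W$, let $u_1=(17u_0+u)/18$. Then

$$G_j(u_1)\le\tfrac{17}{18}(v-\tfrac18)+\tfrac1{18}(v+1)=v-\tfrac1{16}$$

Since $G(u_1)\ge v$, we have $\phi_{b_j}(y_j(u_1))\ge1/16$, that is, $y_j(u_1)\le15b_j$. Concavity gives $y_j(u)\le18y_j(u_1)\le270b_j$.

*Step 2: comparing two points of $W$.* Let $u=(S,z)$ and $u'=(S',z')$ lie in $W$. Then $\Gamma_G(u,u')\le2$, and every summand of $G$ contributes a nonnegative amount to this gap. By B2, $\kappa\|S-S'\|^2\le4$.

Fix an active $j$, and write $y=y_j(u)$ and $y'=y_j(u')$. The value of $y_j$ at the midpoint is $(y+y')/2+\Gamma_{P_j}(S,S')/(2\eta)$. By Step 1, this value, $y$, and $y'$ all lie in $[0,270b_j]$. On that interval,

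$$\phi_{b_j}''\ge\frac2{271^3b_j^2},\qquad-\phi_{b_j}'\ge\frac1{271^2b_j}$$

With $c=1/(2\cdot271^3)$, the $j$th summand therefore contributes at least

$$2(z_j-z_j')^2+c\,\frac{(y-y')^2}{b_j^2}+c\,\frac{\Gamma_{P_j}(S,S')}{\eta b_j}$$

Moreover, $\{\mathcal R(S,P_j)-\mathcal R(S',P_j)\}^2/\eta^2\le2(y-y')^2+2(z_j-z_j')^2$ and $b_j\ge1$. Summing over the active $j$ gives the inequality in Eq. 7 for the pair $(S,S')$, with $C_0=4/c$.

*Step 3: choosing the pair.* Since $F(S_k)\le v+1$, some $(S_k,z)$ lies in $W$. Since $b_k>0$, the preceding scale $b^-$ was rejected in step (b). Hence, there are $u'=(S_k',z')$ and $\zeta\in\mathbb R$ such that

$$G(u')+4\zeta^2+\phi_{b^-}(y)<v+\tfrac58,\qquad\text{where }y=m_k(S_k')+\zeta$$

Thus, $u'\in W$, and Step 2 applies. Because $G(u')\ge v$, we also have $|\zeta|<1/2$ and $y\ge3b^-/5$. It follows that

$$\Delta_k(P_k)/\eta=1+y-\zeta>\tfrac12+\tfrac35b^-\ge b_k/4$$

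where the last step uses $b_k=\max(1,2b^-)$. ∎

**Lemma 3.** A sequence that satisfies Eq. 2 with the bound $1$ replaced by $B$ splits into at most $\lceil B\rceil$ eluding subsequences.

*Proof.* Assign the indices, in order, to $\lceil B\rceil$ classes. When $i$ arrives, the sums of $f_i(P_j)^2/\lambda_j^2$ over the classes total at most $B$. One of these sums is therefore at most $1$. Put $i$ in that class. ∎

*Proof of Theorem 1.* For $k\in J$, put $f_k=\sqrt\kappa\,\Delta_k/2$ and $\lambda_k=\sqrt\kappa\,\eta b_k/8=\lambda b_k\ge\lambda$. By Eq. 6, $f_k\in\mathcal F$ and $f_k(P_k)>\lambda_k$. By Eq. 7,

$$\sum_{j\in J,\ j<k}f_k(P_j)^2/\lambda_j^2\le16C_0$$

Lemma 3 gives $|J|\le\lceil16C_0\rceil D(\lambda)$. With $C_1=6\lceil16C_0\rceil$, the run is successful, and Lemma 1 applies. ∎

### Technical results for smooth models

For $q\ge1$ and $B,\lambda>0$, let $n_0=n_0(q,B/\lambda)$ be the least positive integer such that

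$$(14/13)^{n_0}>(1+n_0B^2/\lambda^2)^q$$

Taking logarithms shows that $n_0\le Cq\log(2q+B/\lambda)$ for an absolute constant $C$.

**Lemma 4.** Consider an eluding sequence with all $\lambda_i\ge\lambda$. Suppose that there are functions $\pi_i$ in a common $q$-dimensional linear space such that, for all $i$ and $j$,

$$|\pi_i(P_j)|\le B,\qquad|f_i(P_j)-\pi_i(P_j)|\le\frac\lambda{2\sqrt{n_0}}$$

Then the sequence has fewer than $n_0$ terms.

*Proof.* Suppose otherwise. Keep the first $n_0$ terms, and restrict the linear space to $P_1,\dots,P_{n_0}$. Define positive definite quadratic forms on it by

$$Q_i(\pi)=\frac1{n_0B^2}\sum_{j\le n_0}\pi(P_j)^2+\sum_{j\le i}\frac{\pi(P_j)^2}{\lambda_j^2}$$

The triangle inequality gives $Q_{i-1}(\pi_i)\le1+(3/2)^2=13/4$ and $\pi_i(P_i)^2/\lambda_i^2\ge1/4$. By the determinant formula for a rank-one update,

$$\frac{\det Q_i}{\det Q_{i-1}}=1+\sup_{\pi\ne0}\frac{\pi(P_i)^2/\lambda_i^2}{Q_{i-1}(\pi)}\ge\frac{14}{13}$$

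However, $Q_{n_0}\le(1+n_0B^2/\lambda^2)Q_0$. Taking determinants contradicts the definition of $n_0$. ∎

Applying Lemma 4 cell by cell to a Hölder class would lose a logarithm. To avoid this, we use the Remez inequality of Brudnyi and Ganzburg (*20*). If $\pi$ is a nonzero polynomial of degree at most $k$, with $k\ge1$, and $Q\subset\mathbb R^d$ is a cube, then for all $t>0$,

$$\operatorname{vol}\{\theta\in Q:|\pi(\theta)|\le t\sup\nolimits_Q|\pi|\}\le4d\,t^{1/k}\operatorname{vol}(Q)\tag{8}$$

**Lemma 5.** An eluding sequence $(\theta_i,f_i,\lambda_i)$ in $[0,1]^d$ with $\|f_i\|_s\le L$ and $\lambda_i\ge\lambda$ has at most $C_{s,d}(L/\lambda)^{d/s}$ terms.

*Proof.* Rescale so that $L=1$. The constants below depend only on $s$ and $d$. Let $\pi_i$ be the Taylor polynomial of degree $\ell$ of $f_i$ at $\theta_i$, and put

$$r_i=\max_{|\alpha|\le\ell}|\partial^\alpha f_i(\theta_i)|^{1/(s-|\alpha|)}$$

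Then $\lambda_i^{1/s}<r_i\le1$. Group the indices according to the numbers $h,r\in\{1,\frac12,\frac14,\dots\}$ for which $h/2<\lambda_i^{1/s}\le h$ and $r/2<r_i\le r$. Fix one group, and let $T=r/h\ge1$.

On a cube $Q$ of side $a$, equivalence of norms on polynomials gives $\sup_Q|\partial^\alpha\pi_i|\le Ca^{-|\alpha|}\sup_Q|\pi_i|$. Suppose that $\theta_i\in Q\subseteq[0,1]^d$ and $a\le r$. This inequality, Taylor's theorem, and the definition of $r_i$ give

$$\sup_Q|f_i-\pi_i|\le Ca^s,\qquad c\,r^s(a/r)^\ell\le\sup_Q|\pi_i|\le Cr^s\tag{9}$$

Partition the unit cube into dyadic cells of side $h$. We bound the number of points of the group in each cell, and then the number of occupied cells.

For the first bound, apply Lemma 4 to the polynomials of degree at most $\ell$, with $B=Cr^s$ and lower scale $(h/2)^s$. Here, $n_0\le C\log(2T)$. Split a cell into at most $Cn_0^{d/(2s)}$ cubes, small enough that the Taylor error in Eq. 9 is at most $(h/2)^s/(2\sqrt{n_0})$. Each contains fewer than $n_0$ points. Thus, a cell contains at most $C\{\log(2T)\}^{1+d/(2s)}$ points.

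For the second bound, let $H$ be the largest power of two not exceeding $\sqrt{hr}$, so that $h\le H\le r$. Take a dyadic cube $Q$ of side $H$ that contains points of the group, and let $\theta_i$ be the last of them. Every earlier one satisfies $|f_i(\theta_j)|\le\lambda_j\le h^s$. By Eq. 9,

$$|\pi_i(\theta_j)|\le CH^s\le C(H/r)^{s-\ell}\sup\nolimits_Q|\pi_i|$$

Within a cell of $Q$, $\pi_i$ varies by at most $C(h/H)\sup_Q|\pi_i|$. Since $0<s-\ell\le1$, we obtain

$$|\pi_i|\le CT^{-(s-\ell)/2}\sup\nolimits_Q|\pi_i|$$

on every occupied cell of $Q$, except possibly the cell of $\theta_i$. By Eq. 8 with $k=\ell+1$, these cells fill a fraction at most $CT^{-\gamma}$ of $Q$, where $\gamma=(s-\ell)/(2\ell+2)$. The exceptional cell fills a fraction $(h/H)^d\le CT^{-\gamma}$. Hence, at most $Ch^{-d}T^{-\gamma}$ cells are occupied in total.

Summing over the groups bounds the length of the sequence by

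$$C\sum_{\text{dyadic }h\ge\lambda^{1/s}}h^{-d}\sum_{T=1,2,4,\dots}T^{-\gamma}\{\log(2T)\}^{1+d/(2s)}\le C\lambda^{-d/s}\qquad∎$$

*Proof of Corollary 1.* For (i), fix $\lambda$ and let $n_0=n_0(1,\sqrt M/\lambda)$. Cover $\mathcal P$ by finitely many sets of diameter at most $\lambda/(2\sqrt{n_0})$. On each, apply Lemma 4 with constant functions. This shows that $D(\lambda)<\infty$ for every $\lambda>0$, so $\lambda$ can tend to zero with $K$ in Theorem 1.

For (ii), Lemma 5 allows the choice $\lambda=C_{s,d}LK^{-s/d}$.

For (iii), cover $\Theta$ by finitely many balls of radius $\tau/4$ centered in $\Theta$. By Cauchy's estimates, the real part of the Taylor polynomial of degree $k$ approximates each $f\in\mathcal F$ to within $C4^{-k}$ on such a ball. Take $k=\lceil\log_2(1/\lambda)\rceil$. The error is at most $C\lambda^2$, the dimension is $q\le(k+1)^d$, and $n_0\le C\log^{d+1}(1/\lambda)$. For small $\lambda$, Lemma 4 gives $D(\lambda)\le C\log^{d+1}(1/\lambda)$, and Theorem 1 applies. ∎

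*Proof of Theorem 2.* Let $V=\sup_{S,S',P}|\mathcal R(S,P)-\mathcal R(S',P)|$, which is finite. Since $\Gamma_P\le2V$, condition B4 gives $V\le2L^2$. By Eq. 6, every scale $b$ occurring in $J$ satisfies $\eta b<8L^2$.

Let $n_b$ be the number of indices in $J$ with scale $b$, and suppose that $n_b\ge2$. Each of the last $\lceil n_b/2\rceil$ of these indices has at least $n_b/3$ predecessors with the same scale. For such an index $k$, Eq. 7 supplies a predecessor $j$ with $\Gamma_{P_j}(S_k,S_k')\le3C_0\eta b/n_b$. By B4,

$$\|\Delta_k\|_s^2\le3C_0L^2\eta b/n_b$$

Apply Lemmas 3 and 5 to the triples $(P_k,\Delta_k,\eta b/4)$ for these indices. This gives $n_b\le C\{L^2/(\eta bn_b)\}^{d/(2s)}$, and therefore

$$n_b\le C\{L^2/(\eta b)\}^{d/(d+2s)}$$

The last bound also holds when $n_b=1$, because $\eta b<8L^2$. Summing over $b=1,2,4,\dots$ gives $|J|\le C(L^2/\eta)^{d/(d+2s)}$. The stated choice of $\eta$ makes the run successful, and Lemma 1 applies. ∎

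### Technical results for the lower bounds

The construction combines the hidden signs of classical oracle lower bounds (*9*) with a standard family of smooth bumps.

*Proof of Theorem 3.* Let $N$ be the least positive even integer with $n=N^d/2\ge4K$, and put $\delta=N^{-s}/2$. Tile $\{\theta\in[0,1]^d:\theta_1\ge1/2\}$ by cubes $Q_1,\dots,Q_n$ of side $1/N$. Let $t_j$ be a rescaled copy of a fixed smooth bump, supported inside $Q_j$, with values in $[0,\delta]$ and equal to $\delta$ at the center. Put $t=\sum_jt_j$. Fix a smooth $\chi:[0,1]\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1/2,1]$.

The sample space is $\{-1,1\}^n$, with uniform measure $\nu$. For $\xi\in\{-1,1\}^n$, define the density, target, and loss by

$$p_\theta(x)=1+\sum_jt_j(\theta)\xi_jx_j,\qquad\psi_\theta=-1+(2-\delta)\chi(\theta_1)+t(\theta)$$

$$\mathscr L(a,\theta)=\psi_\theta^2-2a\psi_\theta+w(a),\qquad a\in[-1,1]$$

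In the first family, $w\equiv1$. This is the squared error of a random choice between $-1$ and $1$ with mean $a$. In the second family, $w(a)=a^2$.

We have $|\psi_\theta|\le1$ and $1/2\le p_\theta\le3/2$. The $\|\cdot\|_s$ norms of $\theta\mapsto\psi_\theta$ and $\theta\mapsto p_\theta(x)$ are bounded in terms of $s$ and $d$ alone. Part (i) follows from the proof of Result 1 below, using the $L^2(\nu)$ norm and $\omega(S)=\|S\|^2$.

*Step 1: a good procedure when $\xi$ is known.* Let $Y=\sum_j\xi_jX_j$ and $Z=\operatorname{sign}(Y)$, with $\operatorname{sign}(0)=0$. By symmetry, $E_\nu Z=0$, and $\gamma=E_\nu[Z\xi_jX_j]=E_\nu|Y|/n$ does not depend on $j$. Hölder's inequality gives $E_\nu|Y|\ge(E_\nu Y^2)^{3/2}/(E_\nu Y^4)^{1/2}$. Thus, $(3n)^{-1/2}\le\gamma\le1$.

For $0<\sigma\le1/2$, take $S=\sigma(Z-\gamma\delta/2)$ and put $\beta=\sigma\gamma\delta$. Then $|S|\le3\sigma/2$ and $E_\theta S=\sigma\gamma\{t(\theta)-\delta/2\}$. We claim that

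$$\psi_\theta^2-2\psi_\theta E_\theta S\le1-\beta\quad\text{for every }\theta\tag{10}$$

Where $t=0$, the left side is $\psi^2+\beta\psi$ with $\psi\in[-1,1-\delta]$. This convex function is at most $1-\beta$ at both endpoints. On $Q_j$, we have $\psi=1-\delta+t$, so the left side is quadratic in $t\in[0,\delta]$, with leading coefficient $1-2\sigma\gamma\ge0$. It is at most $1-\beta$ at $t=0$ and equals $1-\beta$ at $t=\delta$. This proves Eq. 10.

Taking $\sigma=1/2$, the minimax risk in the first family is at most $1+w(0)-\gamma\delta/2$. Taking $\sigma=2\gamma\delta/9$, the minimax risk in the second is at most $1+w(0)-(\gamma\delta)^2/9$. Also, $\gamma\delta\ge cK^{-1/2-s/d}$.

*Step 2: queries reveal few signs.* Draw $\xi$ uniformly at random. An inspection reveals at most one sign. For an interrogated procedure, the maximum of the risk over $Q_j$ depends on $\xi$ only through $\xi_j$. Call it $V_j(\xi_j)$.

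Scan the cubes in decreasing order of $\max\{V_j(1),V_j(-1)\}$, revealing their signs. Stop at the first cube whose sign attains this maximum, or when all cubes have been scanned. Return a maximizer of the risk over the scanned cubes and $\{\theta_1\le1/2\}$. This point is a global maximizer, and the response depends only on revealed signs.

Each newly revealed sign ends the scan with conditional probability at least $1/2$. Hence, $K$ queries reveal at most $2K\le n/2$ signs in expectation. With probability at least $1/2$, some sign remains hidden.

*Step 3: one hidden sign suffices.* Condition on the revealed signs and the algorithm's randomness. The output $\hat S$ is then fixed, and any hidden sign $\xi_j$ is uniform. At the center of $Q_j$, the target is $1$, and the risk is

$$E_\nu[1-2\hat S+w(\hat S)]+\delta\xi_jE_\nu[X_j\{1-2\hat S+w(\hat S)\}]$$

The second term is nonnegative with probability at least $1/2$. At $\theta=0$, the risk is $E_\nu[1+2\hat S+w(\hat S)]$. On that event, averaging the two risks gives $\mathcal R^\star(\hat S)\ge1+w(0)$. This inequality therefore holds with probability at least $1/4$ on average over $\xi$, and hence for some fixed $\xi$. Comparison with Step 1 proves (ii).

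If an identifiable model is required, append to $X$ independent signs with means $\tau\theta_1,\dots,\tau\theta_d$. Step 2 is unchanged, and every risk differs by $O(\tau)$ from its value at $\tau=0$. A sufficiently small $\tau>0$ preserves all the conclusions, after adjusting $c$ and $L$. ∎

### Technical results for examples and implementation

*Proof of Result 1.* The product inequality $\|fg\|_s\le C\|f\|_s\|g\|_s$ gives

$$\|\mathcal R(S,\cdot)-\mathcal R(S',\cdot)\|_s\le C\int\|S(x)-S'(x)\|\,e(x)\,d\mu(x)\tag{11}$$

For (i), take $d\nu=e\,d\mu$ and $\omega(S)=\|S\|_{L^2(\nu)}^2$, and apply the Cauchy–Schwarz inequality.

For (ii), $\Gamma_{P_\theta}(S,S')=\frac12\int\|S-S'\|^2p_\theta\,d\mu$. By the Cauchy–Schwarz inequality, the square of the right side of Eq. 11 is at most $C\,\Gamma_{P_\theta}(S,S')\int e^2/p_\theta\,d\mu$.

For (iii), write $p_\theta(x)=\exp\{\beta(\theta)^\top U(x)\}/Z(\beta(\theta))$. On a small complex neighborhood of $\Theta$, the denominator is holomorphic and bounded away from zero. There, $\operatorname{Re}\beta(\theta)$ also lies in the convex hull of finitely many natural parameters $\beta_i$. Hence, $|p_\theta(x)|\le C\sum_i\exp\{\beta_i^\top U(x)\}$. Take this integrable bound as the density of $\nu$. The loss difference $(a-a')^\top(a+a'-2\psi_\theta)$, where $\psi_\theta$ is the target, is holomorphic and bounded by $C\|a-a'\|$. The risk difference is therefore holomorphic and bounded by $C\|S-S'\|_{L^2(\nu)}$. ∎

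*Proof of Corollary 2.* Round the actions to a net of mesh $K^{-1/2-s/d}$. This changes every risk by at most a constant times the mesh. The net has $n$ points, with $\log n\le C\log K$. Let $\mathcal C$ consist of the maps from $x$ to probability vectors on the net, so that the risk is linear on $\mathcal C$. Let $\nu$ be the probability measure proportional to $e\,d\mu$, and put

$$\|S\|^2=\int\|S(x)\|_1^2\,d\nu(x),\qquad\omega(S)=2\int\mathrm{KL}(S(x)\,\|\,\mathrm{uniform})\,d\nu(x)$$

With $\bar S=(S+S')/2$, Pinsker's inequality gives

$$\Gamma_\omega(S,S')=2\int\{\mathrm{KL}(S\|\bar S)+\mathrm{KL}(S'\|\bar S)\}\,d\nu\ge\tfrac12\|S-S'\|^2$$

Thus, B2 holds with $\rho^2=2\log n$. Equation 11 holds with the $\ell_1$ norm and a constant independent of $n$, which gives B1 and B3. Apply Corollary 1(ii). ∎

*Proof of Result 2.* The function $\Lambda_b$ is a Moreau envelope, so its derivative is $8$-Lipschitz. It takes values in $[0,1]$ on $[0,\infty)$, so $|\Lambda_b'(m)|\le C(1+|m|)$. Therefore,

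$$\nabla F(S)=2\kappa(S-S_0)-\eta^{-1}\sum_j\Lambda_{b_j}'(m_j(S))\,g(S,P_j)$$

has norm at most $CKA^2/\rho$. Moreover,

$$m_j(S)+1=\int_0^1\eta^{-1}\big\langle g(S+t(S_j-S),P_j),\,S_j-S\big\rangle\,dt$$

The integrand is monotone and bounded in absolute value by $2A$, so a Riemann sum with $N$ nodes has error at most $4A/N$. By Chebyshev's inequality, an average of $N'$ draws estimates a given gradient to within $\sqrt{M/(N'\alpha')}$, except with probability $\alpha'$. Hence, $F(S)$ and $\rho\nabla F(S)$ can be estimated to within $10^{-3}$ at a cost polynomial in $K$, $A$, and the inverse failure probability.

Run $T$ steps of projected subgradient descent with these estimates. The gradient errors add at most $2\cdot10^{-3}$ to the usual bound, because $\mathcal C$ has diameter at most $2\rho$. The best iterate is therefore within $CKA^2/\sqrt T+2\cdot10^{-3}$ of the infimum. Taking $T=C'K^2A^4$ and selecting the iterate with the smallest estimated value meets both tolerances in Algorithm 1.

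Steps (a) and (b) require $O(K\log(2A))$ minimizations in total. Step (c) requires $O(K^2)$, because there are at most $K$ resets. A union bound completes the proof. ∎

## REFERENCES AND NOTES

1. A. Luedtke, M. Carone, N. Simon, O. Sofrygin, Learning to learn from data: Using deep adversarial learning to construct optimal statistical procedures. *Sci. Adv.* **6**, eaaw2140 (2020).
2. A. Wald, Statistical decision functions which minimize the maximum risk. *Ann. Math.* **46**, 265–280 (1945).
3. W. Nelson, Minimax solution of statistical decision problems by iteration. *Ann. Math. Stat.* **37**, 1643–1657 (1966).
4. P. J. Kempthorne, Numerical specification of discrete least favorable prior distributions. *SIAM J. Sci. Stat. Comput.* **8**, 171–184 (1987).
5. K. Gupta, A. S. Suggala, A. Prasad, P. Netrapalli, P. Ravikumar, Learning minimax estimators via online learning. arXiv:2006.11430 (2020).
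6. A. Aradillas Fernández, J. Blanchet, J. L. Montiel Olea, C. Qiu, J. Stoye, L. Tan, Epsilon-minimax solutions of statistical decision problems. arXiv:2509.08107 (2025).
7. J. L. Montiel Olea, E. Zubova, Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent. arXiv:2607.05350 (2026).
8. A. Oustry, M. Cerulli, Convex semi-infinite programming algorithms with inexact separation oracles. *Optim. Lett.* **19**, 437–462 (2025).
9. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).
10. B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026).
11. D. Martínez-Rubio, C. Guzmán, Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701 (2026).
12. E. Gladin, Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026).
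13. J. W. Siegel, J. Xu, Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inf. Theory* **68**, 3354–3361 (2022).
14. P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets. *Math. Program.* **73**, 291–341 (1996).
15. D. S. Atkinson, P. M. Vaidya, A cutting plane algorithm for convex programming that uses analytic centers. *Math. Program.* **69**, 1–43 (1995).
16. Y. Freund, R. E. Schapire, Large margin classification using the perceptron algorithm. *Mach. Learn.* **37**, 277–296 (1999).
17. D. Russo, B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration. *Adv. Neural Inf. Process. Syst.* **26** (2013).
18. J. A. Grant, D. S. Leslie, On Thompson sampling for smoother-than-Lipschitz bandits. arXiv:2001.02323 (2020).
19. D. Maran, A. M. Metelli, M. Papini, M. Restelli, No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792 (2024).
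20. Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7**, 345–356 (1973).
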